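# The condition-number exponent of multiple-try Metropolis with K Gaussian covariances is 2/(K+1) in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive multiple-try Metropolis (aMTM) algorithm of Fontaine and Bédard (2022) tunes the covariances of $K$ Gaussian random-walk candidates. We determine what the best tuning can achieve on smooth, strongly log-concave targets in $\mathbb R^d$ with condition number $\kappa$. When $d$ is at least of order $K^2\log\kappa$, the optimal worst-case relaxation time is $\kappa^{2/(K+1)}$, up to factors polynomial in $d$. The lower bound allows any covariances, any dependence between candidates and any reversible selection rule. The upper bound holds in every dimension and uses covariances of tempered targets. We also construct a target on which every equilibrium of the running-mean aMTM updates with selection rates bounded below has relaxation time at least of order $\kappa^{1-O(1/d)}$, for fixed $d$ and $K$.

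**Note.** "FB" refers to the supplement of Fontaine and Bédard (2022). The letters $c$ and $C$ denote positive universal constants that may change between occurrences, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the positive semidefinite order.

## 1. Details on the aMTM family

### 1.1. Sampling schemes

FB give conditions under which multiple-try Metropolis (MTM) transitions are ergodic and their covariances may be adapted. These results give no rate of convergence. We ask how good a rate could be obtained if the covariances were chosen with full knowledge of the target.

Let $\mathcal F(d,\kappa)$, $\kappa\ge1$, be the set of densities $\pi\propto e^{-U}$ on $\mathbb R^d$ such that $\nabla U$ is 1-Lipschitz and $U(x)-|x|^2/(2\kappa)$ is convex. Every smooth, strongly log-concave density with condition number $\kappa$ has this form after a dilation.

Fix positive definite matrices $\Sigma_1,\dots,\Sigma_K$. A *$K$-candidate kernel* is a $\pi$-reversible Markov kernel of the following kind. From $x$, it draws $K$ candidates with marginal laws $\mathcal N(x,\Sigma_k)$. It then moves to one of them or stays at $x$. The joint law of the candidates and the decision rule are arbitrary. This includes the MTM transitions of FB (Section 3.1), with any weights and with independent, antithetic, quasi-Monte Carlo or common random variable candidates.

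The relaxation time of a reversible kernel $P$ is the inverse of its spectral gap:

$$
T(P)=\sup_{f}\frac{\operatorname{Var}_\pi f}{\mathcal E_P(f)},\qquad 
\mathcal E_P(f)=\frac12\iint (f(y)-f(x))^2\,\pi(dx)P(x,dy),
$$

where $f$ ranges over the non-constant functions in $L^2(\pi)$. Always $T(P)\ge1/2$. Our object of study is

$$
T_K(d,\kappa)=\sup_{\pi\in\mathcal F(d,\kappa)}\ \inf_P\ T(P),
$$

where the infimum is over all $K$-candidate kernels for $\pi$, with all choices of covariances.

### 1.2. Covariance variations

**Unrestricted covariances.** For $\kappa\ge2$ and $d\ge(K+1)(K\lceil\log\kappa\rceil+1)$, we prove in Corollary 3.1 that

$$
c\,d^{-6}\,\kappa^{2/(K+1)}\ \le\ T_K(d,\kappa)\ \le\ C\,d^{6}\,\kappa^{2/(K+1)}. \tag{1}
$$

One, two and three covariances thus give the exponents $1$, $2/3$ and $1/2$. If $d$ is fixed and $\kappa\to\infty$, the upper exponent is unchanged and the lower one is multiplied by $1-O(K^2/d)$.

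**Covariances of a common shape.** A simpler design takes all the $\Sigma_k$ proportional to one matrix. Theorem 3.3 shows that the exponent is then at least $1/2-O(1/d)$ for every fixed $K$. If that matrix is the target covariance, the exponent is at least $1-O(1/d)$.

**Running-mean updates.** FB (Section 1.2) warn that their AM and ASWAM updates, which use a running mean, may make the covariances resemble one another. Corollary 3.2 confirms this at every equilibrium whose selection rates are bounded below, and gives its cost. The exponent is again at least $1-O(1/d)$, although $2/(K+1)$ is attainable on the same target.

### 1.3. Relation to earlier work

MTM is due to Liu, Liang and Wong (2000), and candidates with different laws were studied by Casarin, Craiu and Leisen (2013). For one spherical proposal, Andrieu et al. (2024) prove $T\le C\kappa d$. Hird and Livingstone (2023) construct targets whose condition number no linear map can reduce. That statement concerns the Hessian, whereas our lower bound concerns the spectral gap of every tuned kernel.

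The closest work is Pozza and Zanella (2024). They compare any reversible multiproposal kernel with a Metropolis–Hastings kernel, and we use this comparison. They also show that, on well-conditioned targets, candidates sharing one spherical covariance gain only a polylogarithmic factor. The polynomial gain in (1) comes from the differences between the covariances. It is also achieved by choosing one of the $K$ proposals at random.

Grazzi, Livingstone and Riou-Durand (2026) study the robustness gained by randomizing a scalar step size. Theorem 3.3 limits what finitely many step sizes can do for a random walk. Narayanan, Rajaraman and Srivastava (2023) handle the corners of convex bodies using steps whose size depends on the position, while our proposal covariances do not.

From a warm start, rounding the target removes the dependence on $\kappa$ (Lovász and Vempala, 2007). The spectral gap also sees regions of small probability, and our lower bounds use such regions. All our results concern kernels with fixed parameters. We do not analyse the cost of learning them.

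## 2. Details on the constructions

### 2.1. Tempered covariances

Let $\pi\in\mathcal F(d,\kappa)$, and write $\pi_\beta\propto e^{-\beta U}$. For $2\le k\le K$, put

$$
\Lambda=\kappa^{1/(K+1)},\qquad \beta_k=\Lambda^{k-K-1},\qquad \varepsilon_k=\frac{\beta_k}{2Kd}.
$$

For $2\le k<K$, let $m_k$ and $\Gamma_k$ be the mean and covariance of $\pi_{\beta_k}$. Let $m_K$ and $\Gamma_K$ be those of $\pi$. The upper bound uses

$$
\Sigma_1=\frac{I_d}{128\,d},\qquad \Sigma_k=\frac{\varepsilon_k^2\,\Gamma_k}{128\,d}\quad(2\le k\le K). \tag{2}
$$

Covariances of tempered laws are familiar from annealing (Lovász and Vempala, 2006). Here they are used simultaneously, in a chain that targets only $\pi$.

### 2.2. Tilted simplex targets

Split $\mathbb R^D=V_0\oplus\dots\oplus V_J$, $J\ge1$, into orthogonal blocks of equal dimension, and write $x_j$ for the component of $x$ in $V_j$. Take numbers satisfying

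$$
t_j\ge3D,\qquad r_j\ge1,\qquad t_jr_j^2\le\kappa, \tag{3}
$$

and set $R_j=t_jr_j$. With $\mathcal K=\{z:\sum_j|z_j|/R_j\le1\}$, define

$$
U(x)=\min_{z\in\mathcal K}\Big\{\sum_{j=0}^J\frac{|z_j|}{r_j}+\frac{|x-z|^2}{4}\Big\}+\frac{|x|^2}{2\kappa}. \tag{4}
$$

The first term is a Moreau envelope, so it is convex with a $\tfrac12$-Lipschitz gradient. Since (3) forces $\kappa\ge2$, the density $\pi\propto e^{-U}$ belongs to $\mathcal F(D,\kappa)$. It is invariant under orthogonal maps of each block, and $\min U=U(0)=0$. When $d>D$, we append $d-D$ independent standard Gaussian coordinates.

In the variables $|x_j|/R_j$, the target is essentially a simplex with exponential tilts $t_j$. Leaving vertex $j$ requires motion on the scale $r_j$ in block $j$. Near that vertex, the width of block $i\ne j$ is reduced from about $r_i$ to about $r_i\omega_{ij}$, where

$$
\omega_{ij}=\max\Big\{\frac1{r_i},\ \frac{t_i}{t_i+t_j}\Big\}\le1 .
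$$

Table 1 lists the parameters used below. They satisfy (3) whenever $\kappa\ge3D$.

| Used in | Blocks | Block dimension | $L$ | $t_j$ | $r_j$ |
|---|---|---|---|---|---|
| Theorem 3.2 | $K+1$ | $Kq+1$ | $(\kappa/(3D))^{1/(K+1)}$ | $3DL^j$ | $L^{(K+1-j)/2}$ |
| Theorem 3.3 | $2$ | $q+1$ | $(\kappa/(3D))^{1/2}$ | $3DL^j$ | $L^{1-j}$ |

**Table 1.** Parameters of the target (4), for an integer $q\ge1$. In both rows, $\omega_{ij}\le1/L$ for $i<j$.

## 3. Proofs

### 3.1. Results on MTM transitions

Let $\varphi_k$ be the density of $Z^{(k)}\sim\mathcal N(0,\Sigma_k)$, and define

$$
\Delta_f(h)=\int(f(x+h)-f(x))^2\min\{\pi(x),\pi(x+h)\}\,dx,\qquad 
\mathcal E_k(f)=\tfrac12\,\mathbb E\,\Delta_f(Z^{(k)}).
$$

Thus $\mathcal E_k$ is the Dirichlet form of random-walk Metropolis with covariance $\Sigma_k$. Note that $\Delta_f(-h)=\Delta_f(h)$.

**Proposition 3.1.** *Every $K$-candidate kernel satisfies $\mathcal E_P\le\sum_k\mathcal E_k$. If $\pi\in\mathcal F(d,\kappa)$ and $P$ is the MTM transition with independent candidates, then*

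*(a) $\mathcal E_P\ge K^{-1}\sum_k\mathcal E_k$ for the weights $w(y|x)=\min\{1,\pi(y)/\pi(x)\}$;*

*(b) $\mathcal E_P\ge K^{-1}4^{-K}\sum_k\mathcal E_k$ for the weights $w(y|x)=\pi(y)$.*

**Proof.** Off the diagonal, $\pi(dx)P(x,dy)$ has a density bounded by $\pi(x)\sum_k\varphi_k(y-x)$. This density is symmetric by reversibility, so $\pi(x)$ may be replaced by $\min\{\pi(x),\pi(y)\}$. The first claim follows.

For MTM with independent candidates, the contribution of candidate $k$ to this density is

$$
\varphi_k(y-x)\ \mathbb E\min\left\{\frac{\pi(x)w(y|x)}{w(y|x)+\sum_{j\ne k}w(x+Z^{(j)}|x)},\ 
\frac{\pi(y)w(x|y)}{w(x|y)+\sum_{j\ne k}w(y+\tilde Z^{(j)}|y)}\right\},
$$

where all increments are independent and $\tilde Z^{(j)}$ is a copy of $Z^{(j)}$ (FB, Section 3.1).

In case (a), both numerators equal $\min\{\pi(x),\pi(y)\}$ and both denominators are at most $K$.

In case (b), both numerators equal $\pi(x)\pi(y)$. Log-concavity gives $\min\{\pi(x+z),\pi(x-z)\}\le\pi(x)$. Hence each of the $2(K-1)$ independent events $\pi(x+Z^{(j)})\le\pi(x)$ and $\pi(y+\tilde Z^{(j)})\le\pi(y)$ has probability at least $1/2$. On their intersection, both denominators are at most $K\max\{\pi(x),\pi(y)\}$. □

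***Remark* 3.1.** The first claim is a case of Pozza and Zanella (2024, Theorem 1). The weights in (a) are locally balanced in the sense of Gagnon, Maire and Zanella (2023).

### 3.2. Results on log-concave densities

We use two published facts. First, a real log-concave variable $Y$ with mean 0 and variance 1 has density at most 1, and satisfies $\mathbb P(Y\ge0)\ge1/e$ and $\mathbb P(|Y|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5). In particular, $\mathbb Ee^{Y/2}\le4$.

Second, a log-concave law $\pi$ on $\mathbb R^d$ with covariance $\Gamma$ satisfies

$$
\operatorname{Var}_\pi g\le Cd\int|\Gamma^{1/2}\nabla g|^2\,d\pi \tag{5}
$$

for all Lipschitz $g$ (Kannan, Lovász and Simonovits, 1995; Bobkov, 1999).

**Lemma 3.1.** *Let $X$ have density proportional to $e^{-W}$, where $W:\mathbb R^d\to\mathbb R$ is convex with minimum 0. Let $m$ and $\Gamma$ be its mean and covariance. For all $x$ and all linear functionals $\ell$:*

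*(a) $\mathbb Ee^{W(X)/2}\le2^d$;*

*(b) $\mathbb Ee^{\ell(X-m)}\ge2^{-d}\exp\{(\ell(x-m)-W(x))/2\}$;*

*(c) $|\Gamma^{-1/2}(x-m)|\le9d+2W(x)$;*

*(d) $W(x)\le6d$ whenever $|\Gamma^{-1/2}(x-m)|\le1/4$.*

**Proof.** For (a), place a minimizer at the origin. Then $W(z/2)\le W(z)/2$, so $\int e^{-W/2}\le2^d\int e^{-W}$.

For (b), substitute $y=(x+z)/2$ in $\int e^{\ell(y-m)-W(y)}dy$. Then use $W(y)\le W(x)/2+W(z)$ and $\mathbb Ee^{\ell(X-m)/2}\ge1$.

For (c), take any $\ell$ with $\operatorname{Var}\ell(X)=1$ and apply (b) to $\ell/2$. This gives $\ell(x-m)\le2W(x)+4(d+2)\log2$. Now maximize over $\ell$.

For (d), suppose that $W(x)>6d$. Some half-space with $x$ on its boundary then lies in $\{W>6d\}$. Its probability is at least $1/e-1/4>1/10$, by the one-dimensional facts above. But (a) gives $\mathbb P(W(X)>6d)\le(2e^{-3})^d<1/10$. □

The next lemma provides bounded noise that behaves like a Gaussian. Let $\gamma$ be the density of $\mathcal N(0,I_d/(16d))$.

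**Lemma 3.2.** *For every unit vector $n$, there is a density $\rho_n\le25\gamma$, supported in $\{|z|\le1,\ \langle n,z\rangle\le0\}$, with the following property. If $\zeta\sim\rho_n$, $f$ is bounded and measurable, and $B$ is invertible, then $h(y)=\mathbb Ef(y+B\zeta)$ is continuously differentiable and*

$$
\langle\nabla h(y),v\rangle^2\le Cd\,|B^{-1}v|^2\operatorname{Var}f(y+B\zeta)\qquad\text{for all }y,v. \tag{6}
$$

**Proof.** Let $H=\{u:|u|\le4\sqrt d,\ \langle n,u\rangle\le0\}$ and $\psi(u)=\min\{1,\operatorname{dist}(u,H^c)\}$. Then $\psi=1$ on $\{|u|\le3\sqrt d,\ \langle n,u\rangle\le-1\}$. This set has standard Gaussian measure at least $0.158-1/9>1/25$.

Take $\rho_n(z)\propto\gamma(z)\psi(4\sqrt d\,z)^2$. It is Lipschitz, and it has the stated support and upper bound. Since $\psi$ is 1-Lipschitz, every unit vector $u$ satisfies

$$
\int_{\rho_n>0}\frac{\langle\nabla\rho_n,u\rangle^2}{\rho_n}
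\le25\cdot16d\ \mathbb E\big(2\partial_u\psi(G)-\langle G,u\rangle\psi(G)\big)^2\le Cd,
$$

where $G$ is standard Gaussian. Differentiating the convolution gives

$$
\langle\nabla h(y),v\rangle=-\int\big(f(y+Bz)-h(y)\big)\langle\nabla\rho_n(z),B^{-1}v\rangle\,dz ,
$$

and (6) follows from the Cauchy–Schwarz inequality. □

### 3.3. Results on the aMTM family

#### 3.3.1. Upper bound

**Theorem 3.1.** *Let $d,K\ge1$ and $\pi\in\mathcal F(d,\kappa)$. The MTM transition with independent candidates, covariances (2) and weights $\min\{1,\pi(y)/\pi(x)\}$ satisfies*

$$
T(P)\le CK^4d^4\,\kappa^{2/(K+1)}.
$$

*For weights proportional to the target, the same bound holds with an extra factor $4^K$.*

**Proof.** For $K=1$, the transition is random-walk Metropolis with covariance $I_d/(128d)$, and $T(P)\le C\kappa d$ by Andrieu et al. (2024, Theorem 1). Let $K\ge2$. By Proposition 3.1 and truncation, it suffices to prove

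$$
\operatorname{Var}_\pi f\le CK^3d^4\Lambda^2\sum_{k=1}^K\mathcal E_k(f) \tag{7}
$$

for bounded $f$. We use a random path, in the spirit of the path method of Diaconis and Stroock (1991). Each covariance carries the path far enough inward for the next one to become usable.

*The path.* Translate so that $\min U=U(0)=0$. Then $|y|^2\le2\kappa U(y)$ for all $y$.

Given $x$, draw independent $\zeta_0,\dots,\zeta_K$ from the densities of Lemma 3.2. For $\zeta_0$ and $\zeta_1$, take $n$ in the direction of $\nabla U(x)$, with an arbitrary choice at $x=0$. For the other variables, take a fixed $n$. For $2\le k\le K$, put $W_k=m_k+\Gamma_k^{1/2}\zeta_k/4$. Lemma 3.1(d) gives

$$
U(W_k)\le6d/\beta_k .
$$

Define

$$
Y_1=x+\frac{\zeta_0+\zeta_1}4,\qquad Y_{k+1}=Y_k+v_k,\qquad v_k=\varepsilon_{k+1}(W_{k+1}-x)\quad(1\le k<K),
$$

and let $f_k(x)=\mathbb Ef(Y_k)$. The variable $\zeta_k$ enters $Y_k$ as $B_k\zeta_k$, where $B_1=I_d/4$ and $B_k=\varepsilon_k\Gamma_k^{1/2}/4$ for $k\ge2$. If $G,G'\sim\gamma$ are independent, then $B_k(G\pm G')\sim\mathcal N(0,\Sigma_k)$. Below, $\|\cdot\|$ is the norm of $L^2(\pi)$.

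*The first step.* We have $\langle\nabla U(x),Y_1-x\rangle\le0$, so smoothness gives $U(Y_1)\le U(x)+1/8$. Moreover, $Y_1-x$ has density at most $25^2\varphi_1$. Therefore

$$
\|f-f_1\|^2\le C\mathcal E_1(f). \tag{8}
$$

*The intermediate steps.* Fix $1\le k<K$ and $\lambda\in(0,1]$. Set

$$
Y=Y_k+\lambda v_k,\qquad \eta=\sum_{i=2}^k\varepsilon_i+\lambda\varepsilon_{k+1}\le\frac1{2d}.
$$

The point $Y$ is a convex combination of $x+(\zeta_0+\zeta_1)/(4(1-\eta))$, with weight $1-\eta$, and of the $W_i$, with weights at most $\varepsilon_i$. Smoothness and convexity give

$$
U(Y)\le(1-\eta)U(x)+\frac12+\sum_{i=2}^K\frac{6d\varepsilon_i}{\beta_i}\le(1-\eta)U(x)+4 .
$$

The same holds for the point $Y'$ obtained by replacing $\zeta_k$ with an independent copy $\zeta_k'$. It follows that

$$
\begin{aligned}
\int e^{\eta U(x)}\,\mathbb E(f(Y)-f(Y'))^2\,\pi(x)\,dx
&\le e^4\int\mathbb E\big[(f(Y)-f(Y'))^2\min\{\pi(Y),\pi(Y')\}\big]dx\\
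&\le C\mathcal E_k(f).
\end{aligned} \tag{9}
$$

To obtain the second inequality, bound the densities of $\zeta_0,\zeta_1,\zeta_k,\zeta_k'$ by $25\gamma$. After this replacement no noise law depends on $x$, so we may integrate over $x$ first. The map $x\mapsto Y$ is affine with Jacobian $(1-\eta)^d\ge1/2$. The difference $Y'-Y$ does not depend on $x$ and now has law $\mathcal N(0,\Sigma_k)$.

Next we bound the length of $v_k$. For $k\ge2$, apply Lemma 3.1(c) to $\beta_kU$ at both $W_{k+1}$ and $x$. Since $\beta_k\le\beta_{k+1}$ and $\beta_k\le2Kd\eta$,

$$
|B_k^{-1}v_k|=4\Lambda\,|\Gamma_k^{-1/2}(W_{k+1}-x)|\le4\Lambda\big(30d+2\beta_kU(x)\big)\le CKd\Lambda\big(1+\eta U(x)\big).
$$

For $k=1$, use $|y|^2\le2\kappa U(y)$, together with $\kappa\beta_2=\Lambda^2$ and $\eta=\lambda\varepsilon_2$:

$$
d\,|B_1^{-1}v_1|^2\le Cd\kappa\varepsilon_2^2\Big(\frac d{\beta_2}+U(x)\Big)\le C\Lambda^2\big(1+\varepsilon_2U(x)\big)\le\frac{C\Lambda^2}{\lambda}\big(1+\eta U(x)\big).
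$$

In both cases, $d\,|B_k^{-1}v_k|^2\le CK^2d^3\Lambda^2\lambda^{-1}e^{\eta U(x)}$.

The vector $v_k$ does not involve $\zeta_k$. We may thus apply (6) conditionally on all the other noise variables. With Jensen's inequality and (9), this yields

$$
\Big\|\frac{\partial}{\partial\lambda}\mathbb Ef(Y_k+\lambda v_k)\Big\|^2\le\frac{CK^2d^3\Lambda^2}{\lambda}\,\mathcal E_k(f).
$$

Since $\lambda^{-1/2}$ is integrable on $(0,1]$, Minkowski's inequality gives

$$
\|f_{k+1}-f_k\|^2\le CK^2d^3\Lambda^2\,\mathcal E_k(f). \tag{10}
$$

*The last step.* Define

$$
g(u)=\mathbb Ef\big((1-\varepsilon_K)u+\varepsilon_KW_K\big),\qquad \hat Y=\frac{Y_{K-1}-\varepsilon_Kx}{1-\varepsilon_K}.
$$

Then $f_K(x)=\mathbb Eg(\hat Y)$. With $\eta=\sum_{i=2}^K\varepsilon_i$, the point $\hat Y$ is a convex combination of $x+(\zeta_0+\zeta_1)/(4(1-\eta))$ and of $W_2,\dots,W_{K-1}$, the latter with weights at most $2\varepsilon_i$. Hence $U(\hat Y)\le U(x)+7$. For fixed noise, the Jacobian of $x\mapsto\hat Y$ is at least $1/2$. Bounding the densities of $\zeta_0$ and $\zeta_1$ as before, we get

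$$
\|f_K-\pi(g)\|^2\le C\operatorname{Var}_\pi g .
$$

We also have $U((1-\varepsilon_K)u+\varepsilon_KW_K)\le U(u)+3$. Using (5), then (6), and then the change of variables that proved (9), we find

$$
\operatorname{Var}_\pi g\le\frac{Cd^2}{\varepsilon_K^2}\int\operatorname{Var}f\big((1-\varepsilon_K)u+\varepsilon_KW_K\big)\,\pi(u)\,du
\le CK^2d^4\Lambda^2\,\mathcal E_K(f). \tag{11}
$$

Together, (8), (10) and (11) give $\|f-\pi(g)\|\le CKd^2\Lambda\sum_k\mathcal E_k(f)^{1/2}$. The Cauchy–Schwarz inequality now gives (7). □

***Remark* 3.2.** The dimension-free Poincaré inequality in Bizeul, Klartag and Lehec (2026, Theorem 1.1) removes the factor $d$ from (5). With it, $d^4$ becomes $d^3$ in Theorem 3.1. We have not tried to optimize the powers of $d$ and $K$.

#### 3.3.2. Lower bound

We first show that each vertex of the simplex needs a covariance that is large enough in the corresponding block and small enough in all the others.

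**Proposition 3.2.** *Let $\pi$ be the target of Section 2.2, and let $P$ be a $K$-candidate kernel with $T(P)<\infty$. Let $q\ge1$ be an integer and $\chi\ge1$. Suppose that numbers $u_{kj}>0$ and unit vectors $e_j\in V_j$ satisfy, for all $k$ and $j$:*

*(i) the compression of $\Sigma_k$ to $V_j$ has at least $q+1$ eigenvalues greater than or equal to $(r_ju_{kj})^2$;*

*(ii) $\langle e_j,\Sigma_ke_j\rangle\le\chi(r_ju_{kj})^2$.*

*Put $N=5KT(P)\ge1$ and $A=20DN^{1/q}$. Then, for every $j$, there is an index $k$ such that*

$$
\sqrt\chi\,u_{kj}\ge N^{-1/2}
\qquad\text{and}\qquad 
u_{ki}\le A\,\omega_{ij}\,(1+\sqrt\chi\,u_{kj})\quad\text{for all }i\ne j. \tag{12}
$$

**Proof.** Fix $j$, and define

$$
\ell(x)=\Big(\frac{R_j}\kappa+\frac2{r_j}\Big)\langle e_j,x\rangle,\qquad f=e^{\ell/2},\qquad \nu=\frac{f^2\pi}{\pi(f^2)} .
$$

By (3), the coefficient in $\ell$ is at most $3/r_j$. The marginal of $\nu$ on $\mathbb R^D$ has potential $\Phi=U-\ell$. We apply Lemma 3.1 only to marginals on $\mathbb R^D$.

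*Localization of $\nu$.* At the point $x^*=R_je_j\in\mathcal K$, taking $z=x^*$ in (4) gives

$$
\Phi(x^*)\le-t_j-\frac{R_j^2}{2\kappa}.
$$

For a general $x\in\mathbb R^D$, let $z$ attain the minimum in (4), and let $\delta=|x-z|$. We have

$$
\frac{|x|^2}{2\kappa}-\frac{R_j}{\kappa}\langle e_j,x\rangle\ge-\frac{R_j^2}{2\kappa},\qquad \langle e_j,x\rangle\le|z_j|+\delta .
$$

For $i\ne j$, it follows that

$$
\begin{aligned}
\Phi(x)-\min\Phi
&\ge\frac{|z_i|}{r_i}+t_j\Big(1-\frac{|z_j|}{R_j}\Big)+\frac{\delta^2}4-2\delta\\
&\ge\Big(1+\frac{t_j}{t_i}\Big)\frac{|z_i|}{r_i}+\delta-9
\ \ge\ \frac{|x_i|}{r_i\omega_{ij}}-9 .
\end{aligned}
$$

The second inequality uses $z\in\mathcal K$ and $(\delta/2-3)^2\ge0$. The third uses $|x_i|\le|z_i|+\delta$. By Lemma 3.1(a),

$$
\nu(|x_i|\ge s)\le2^D\exp\Big\{\frac92-\frac{s}{2r_i\omega_{ij}}\Big\}. \tag{13}
$$

*The test function.* Lemma 3.1(b) at $x^*$ gives $\pi(f^2)\ge2^{-D}e^{t_j/2}\ge2$. Let $F(x)=f(x)-f(-x)$. Since $\pi$ is even and $f(x)f(-x)=1$,

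$$
\operatorname{Var}_\pi F=2\pi(f^2)-2\ge\pi(f^2),\qquad \Delta_F\le4\Delta_f .
$$

Proposition 3.1 therefore implies

$$
\frac1{T(P)}\le2\sum_{k=1}^K\frac{\mathbb E\,\Delta_f(Z^{(k)})}{\pi(f^2)}. \tag{14}
$$

For a displacement $h$, put $a=|\ell(h)|$. As $\Delta_f$ is even, we may assume $\ell(h)\le0$. Then

$$
\frac{\Delta_f(h)}{\pi(f^2)}=(1-e^{-a/2})^2\int\min\{\nu(x),e^a\nu(x+h)\}\,dx .
$$

For every $x$, one of $|x_i|$ and $|x_i+h_i|$ is at least $|h_i|/2$. The integral is thus at most $2e^a\nu(|x_i|\ge|h_i|/2)$, and it is also at most 1. By (13) and $D\ge2$,

$$
\frac{\Delta_f(h)}{\pi(f^2)}\le\min\Big\{\frac{a^2}4,\ 1,\ \exp\Big(a+4D-\frac{|h_i|}{4r_i\omega_{ij}}\Big)\Big\}. \tag{15}
$$

*Gaussian averaging.* Take $h=Z=Z^{(k)}$, so that $a=|\ell(Z)|$. By (ii), $\ell(Z)$ has standard deviation at most $3\sqrt\chi\,u_{kj}$. The first term of (15) therefore has mean at most $9\chi u_{kj}^2/4$.

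Let $\tau$ be an independent standard exponential variable. The minimum of the last two terms of (15) has mean

$$
\mathbb P\big(|Z_i|\le4r_i\omega_{ij}(a+4D+\tau)\big).
$$

Conditioning on $\ell(Z)$ subtracts a matrix of rank at most one from the covariance of $Z_i$. By (i) and interlacing, at least $q$ eigenvalues remain greater than or equal to $(r_iu_{ki})^2$. Bounding the Gaussian density along the corresponding eigenvectors gives

$$
\mathbb P\big(|Z_i|\le s\mid\ell(Z)\big)\le\Big(\frac{s}{r_iu_{ki}}\Big)^q .
$$

The $L^q$ norms of $a$ and $\tau$ are at most $3\sqrt{q\chi}\,u_{kj}$ and $q$, and $q\le D$. By Minkowski's inequality, the probability above is at most $\big(20D\omega_{ij}(1+\sqrt\chi\,u_{kj})/u_{ki}\big)^q$. Inserting both estimates in (14),

$$
\frac1{T(P)}\le5\sum_{k=1}^K\min\left\{\chi u_{kj}^2,\ \min_{i\ne j}\Big(\frac{20D\,\omega_{ij}(1+\sqrt\chi\,u_{kj})}{u_{ki}}\Big)^q\right\}.
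$$

One of the $K$ minima is at least $1/N$, which is (12). □

**Theorem 3.2.** *Let $K,q\ge1$ be integers, $\kappa\ge1$, and $d\ge D:=(K+1)(Kq+1)$. There is a target in $\mathcal F(d,\kappa)$ on which every $K$-candidate kernel satisfies*

$$
T(P)\ge c\,D^{-6}\,\kappa^{\frac2{K+1}\cdot\frac q{q+4}} .
$$

**Proof.** If $\kappa<3D$, the claim follows from $T(P)\ge1/2$. Otherwise take the first target of Table 1, and assume $T(P)<\infty$.

Let $(r_ju_{kj})^2$ be the $(q+1)$-th largest eigenvalue of the compression of $\Sigma_k$ to $V_j$. Since $\dim V_j>Kq$, some unit vector $e_j\in V_j$ is orthogonal to the $q$ leading eigenvectors of each of the $K$ compressions. The hypotheses of Proposition 3.2 then hold with $\chi=1$.

There are $K+1$ blocks and only $K$ covariances. Hence one index $k$ satisfies (12) for two blocks $i<j$. From block $i$ we obtain

$$
u_{ki}\ge N^{-1/2},\qquad u_{kj}\le A(1+u_{ki}).
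$$

From block $j$, using $\omega_{ij}\le1/L$, we obtain

$$
Lu_{ki}\le A(1+u_{kj})\le2A^2(1+u_{ki}).
$$

Dividing by $u_{ki}$ gives

$$
L\le4A^2N^{1/2}=1600\,D^2N^{(q+4)/(2q)} .
$$

The result follows on substituting $L=(\kappa/(3D))^{1/(K+1)}$ and $N=5KT(P)$, and using $K\le D$. □

**Corollary 3.1.** *Inequality (1) holds for $\kappa\ge2$ and $d\ge(K+1)(K\lceil\log\kappa\rceil+1)$. Moreover, for every fixed $K$,*

$$
\lim_{d\to\infty}\liminf_{\kappa\to\infty}\frac{\log T_K(d,\kappa)}{\log\kappa}
=\lim_{d\to\infty}\limsup_{\kappa\to\infty}\frac{\log T_K(d,\kappa)}{\log\kappa}
=\frac2{K+1}.
$$

**Proof.** For the lower bound in (1), take $q=\lceil\log\kappa\rceil$ in Theorem 3.2 and note that $\kappa^{4/(q+4)}\le e^4$. For the upper bound, use Theorem 3.1 and $K^2\le d$. For the limits, apply the same two theorems with the largest $q$ that $d$ permits. □

***Remark* 3.3.** For $\kappa\ge2$, taking $K=\lceil\log\kappa\rceil$ in Theorem 3.1 gives $T(P)\le Cd^4\log^4\kappa$. Conversely, suppose that $(K+1)(4K+1)\le d$ and $T_K(d,\kappa)\le d^b$ for some $b>0$. Theorem 3.2 with $q=4$ then forces $K+1\ge\log\kappa/((b+6)\log d+C)$.

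#### 3.3.3. Uniformization

For $\chi\ge1$, say that the covariances have *shape $\Sigma$ up to $\chi$* if there are numbers $\lambda_k>0$ with $\lambda_k\Sigma\preceq\Sigma_k\preceq\chi\lambda_k\Sigma$ for all $k$.

**Theorem 3.3.** *Let $q\ge1$ be an integer, $\kappa\ge1$, and $d\ge D:=2q+2$. There is a target $\pi\in\mathcal F(d,\kappa)$ such that the following holds for every $K$ and every $K$-candidate kernel $P$.*

*(a) If the covariances have some common shape up to $\chi$, then*
$$T(P)\ge c\,(K\chi D^3)^{-1}\kappa^{\frac12\cdot\frac q{q+2}}.$$

*(b) If they have shape $\operatorname{Cov}(\pi)$ up to $\chi$, then*
$$T(P)\ge c\,(K\chi D^7)^{-1}\kappa^{\frac q{q+2}}.$$

**Proof.** As before, we may assume $\kappa\ge3D$ and $T(P)<\infty$. Take the second target of Table 1.

Let $b_j^2$ be the smallest eigenvalue of the compression of the common shape $\Sigma$ to $V_j$, with unit eigenvector $e_j$. Proposition 3.2 applies with $u_{kj}=\sqrt{\lambda_k}\,b_j/r_j$. The ratio

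$$
\varrho=\frac{u_{k1}}{u_{k0}}=\frac{b_1r_0}{b_0}
$$

does not depend on $k$. For the index supplied by (12), we have $u_{ki}/u_{kj}\le2A\omega_{ij}\sqrt{\chi N}$. Taking $j=0$ and then $j=1$ gives

$$
\varrho\le2A\sqrt{\chi N},\qquad L/\varrho\le2A\sqrt{\chi N}. \tag{16}
$$

Their product is $L\le1600D^2\chi N^{(q+2)/q}$, which proves (a).

Now let $\Sigma=\operatorname{Cov}(\pi)$. By symmetry, $\Sigma$ is block diagonal and equals $b_j^2I$ on $V_j$. Since $r_1=1$ and $\delta\le1+\delta^2/4$, formula (4) gives $|x_1|\le U(x)+1$. Lemma 3.1(a) then yields $b_1\le CD$. Also $U(r_0e_0)\le2$, so Lemma 3.1(c) yields $r_0/b_0\le CD$.

Thus $\varrho\le CD^2$. The second inequality in (16) becomes $L^2\le CD^6\chi N^{(q+2)/q}$, which proves (b). □

In the AM and ASWAM versions of aMTM, proposal $k$ has covariance $\Sigma_k=\lambda^{(k)}M^{(k)}$, where $\lambda^{(k)}>0$ is a scale and $M^{(k)}$ is a running covariance with running mean $\mu^{(k)}$. Suppose that an iteration selects the index $I$ and ends at $X'$. The increment of $(\mu^{(k)},M^{(k)})$ is then a step size times

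$$
\mathbf 1\{I=k\}\Big(X'-\mu^{(k)},\ (X'-\mu^{(k)})(X'-\mu^{(k)})^\top-M^{(k)}\Big) \tag{17}
$$

(FB, proof of Lemma 3.1).

Call a parameter value an *equilibrium* if (17) has mean zero for every $k$ when the iteration starts from $\pi$. Its *selection rates* are $p_k=\mathbb P(I=k)$. We impose no condition on the scales. For example, with exchangeable candidates, a common weight function and equal scales, the mean and covariance of $\pi$ form an equilibrium with $p_k=1/K$. The scale adaptation of FB (Section 1.2) is designed to keep the selection rates above a floor $s_*$.

**Corollary 3.2.** *On any target in $\mathcal F(d,\kappa)$, the covariances at an equilibrium with $\min_kp_k\ge s_*>0$ have shape $\operatorname{Cov}(\pi)$ up to $12/s_*^3$. On the target of Theorem 3.3, the MTM transition at any such equilibrium satisfies*

$$
T(P)\ge\frac{c\,s_*^3}{KD^7}\,\kappa^{\frac q{q+2}} .
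$$

**Proof.** At an equilibrium, $M^{(k)}=\operatorname{Cov}(X'\mid I=k)$. Since $X'\sim\pi$, this conditional law has density at most $\pi/p_k$.

Consider a linear functional with variance 1 under $\pi$. Its conditional variance is at most $1/p_k$. Its density under $\pi$ is at most 1, so its conditional density is at most $1/p_k$. Among laws with such a density, the uniform law on an interval of length $p_k$ has the least variance, namely $p_k^2/12$. Therefore

$$
\frac{s_*^2}{12}\operatorname{Cov}(\pi)\preceq M^{(k)}\preceq\frac1{s_*}\operatorname{Cov}(\pi),
$$

and Theorem 3.3(b) applies. □

***Remark* 3.4.** Corollary 3.2 does not cover the RAM or local updates of FB, although Theorem 3.2 applies to every parameter value they can produce. Whether an online rule can attain the exponent $2/(K+1)$ is left open.

## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34** 4022–4071.

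Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27** 1903–1921.

Casarin, R., Craiu, R. and Leisen, F. (2013). Interacting multiple try algorithms with different proposal distributions. *Stat. Comput.* **23** 185–200.

Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* **1** 36–61.

Fontaine, S. and Bédard, M. (2022). An adaptive multiple-try Metropolis algorithm. *Bernoulli* **28** 1986–2011. With supplement.

Gagnon, P., Maire, F. and Zanella, G. (2023). Improving multiple-try Metropolis with local balancing. *J. Mach. Learn. Res.* **24** 1–59.

Grazzi, S., Livingstone, S. and Riou-Durand, L. (2026). On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710.

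Hird, M. and Livingstone, S. (2023). Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo. arXiv:2312.04898.

Kannan, R., Lovász, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* **13** 541–559.

Liu, J. S., Liang, F. and Wong, W. H. (2000). The multiple-try method and local optimization in Metropolis sampling. *J. Amer. Statist. Assoc.* **95** 121–134.

Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *Proc. 47th IEEE Symposium on Foundations of Computer Science* 57–68.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

Narayanan, H., Rajaraman, A. and Srivastava, P. (2023). Sampling from convex sets with a cold start using multiscale decompositions. In *Proc. 55th ACM Symposium on Theory of Computing*.

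Pozza, F. and Zanella, G. (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.
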